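# A One-Step Convergence Proof for Random Walk Gradient Descent on Graphs

Claude

*Autonomous unpublished manuscript*

***Abstract*—We give a short, self-contained proof of the convergence rate that Ayache and El Rouayheb stated for weighted random walk gradient descent. The difficulty is that the current model is correlated with the node that updates it. Earlier analyses handle this by shifting time until the walk has mixed, or by solving a Poisson equation. We instead measure the correlation by a single number. A gradient step increases this number by at most a multiple of the step size, and a step of the walk contracts it. The rate then follows from one telescoping sum. The proof covers every step size exponent in $(1/2,1)$, every horizon and every initialization. It also gives constants in which the losses and the transition matrix appear in separate terms.**

***Index Terms*—Markov chain gradient descent, importance sampling, decentralized learning.**

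## I. Introduction

Suppose that each node of a graph holds a convex loss, and that a token carrying the model walks on the graph and takes a gradient step at every visit. Ayache and El Rouayheb [1] proposed visiting each node in proportion to the smoothness constant $L_i$ of its loss, following the importance sampling rule of [2]. Their main result [1, Theorem 2] is an $O(1/t^{1-q})$ error bound for step sizes $t^{-q}$. It involves the average $\overline L$ of the $L_i$, where the bound for uniform sampling involves their maximum.

The argument in [1] takes its main step, the control of the sampling bias, from Sun, Sun and Yin [3]. We replace that step by a scalar recursion whose proof is one displayed line. The only outside facts we use are the nonexpansiveness of projections and the elementary spectral theory of a finite reversible chain. Our contributions are as follows:

1) We bound the bias at time $t$ by a multiple of a number $b_t$ satisfying $b_{t+1}\le\lambda\,(b_t+O(\gamma_t))$. Here $\gamma_t$ is the step size and $\lambda$ is the second largest eigenvalue modulus of the walk.
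2) We deduce both rate theorems of [1] with explicit constants. The coefficient of $\overline L^{\,2}$ depends only on the size of the feasible set, and the graph term depends only on the transition matrix and $q$.
3) We show by examples that two conventions left implicit in the statement in [1] are necessary: the gradients must be reweighted, and the size of the feasible set must also appear outside the coefficient of $\overline L^{\,2}$.

## II. Model

### A. Network model and problem formulation

The network is a connected undirected graph on $V=\{1,\dots,N\}$, with $N\ge2$. Node $i$ holds a loss $f_i$. Let $\mathcal W\subset\mathbb R^n$ be compact and convex, with diameter $R$ and Euclidean projection $\Pi_{\mathcal W}$. The objective is

$$f(w)=\frac1N\sum_{i=1}^N f_i(w),$$

and $w^*$ is a fixed minimizer of $f$ over $\mathcal W$. We write $\|\cdot\|$ for the Euclidean norm.

### B. Existing analyses

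Early work on token algorithms used return times of the walk [4]. Two methods are now standard.

**Time shifts:** The loss sampled at time $t$ is evaluated at a model from $\tau$ steps earlier, which is almost independent of the sample. One bounds the remaining dependence, the motion of the model during the delay and the boundary terms, and then chooses $\tau$ to balance them. Duchi, Agarwal, Johansson and Jordan [5] do this with a decomposition into four sums; see also [6]. The proofs in [3] and [1] use a delay that grows like $\ln t$.

**Poisson equation:** In this classical method [7], the sampling error is written as $(I-P)u$, where $P$ is the transition matrix. One proves that $u$ is bounded and Lipschitz in the model. The error is then split into a martingale, a perturbation term and a term that is summed by parts. Paul and Bhatnagar [8] and Biyikoglu and Srikant [9] recently applied this to mirror descent. The most direct earlier route we know to the present rate is [9, Theorem 4.1], together with the finite-state estimates of that paper.

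**Comparison with these approaches:** Our proof has no delay to choose, no equation to solve and no sums to split or reindex. It compares time $t$ only with time $t+1$. The rate itself is known, and (5) below with $m=1$ has the same form as the bound in [9]. Unrolling our recursion would produce the powers of $P$ whose sum solves the Poisson equation, but we never need to unroll it. The Poisson method also covers periodic chains, which are excluded here as in [1].

The ingredients have precedents. Following the iterate jointly with the state of the chain, one step at a time, is the Markov jump system viewpoint that Hu and Syed [10] use for linear iterations. Measuring dependence by Lipschitz test functions is familiar from weak dependence theory [11]. The shape of the recursion is that of the consensus error in gossip methods [12]. We have not found the argument of Lemma 4 in earlier analyses of Markov chain gradient descent.

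## III. Algorithm

Fix positive weights $k(i)$ with average $1$, and put $\pi_i=k(i)/N$. The Metropolis–Hastings walk moves from $i$ to a neighbor $j$ with probability

$$P(i,j)=\min\left\{\frac1{\deg(i)},\ \frac{k(j)}{k(i)\deg(j)}\right\},$$

and otherwise stays at $i$. Since $\pi_iP(i,j)$ is symmetric in $i$ and $j$, the walk is reversible with stationary distribution $\pi$.

Start from any pair $(w_1,i_1)\in\mathcal W\times V$, possibly random. At time $t\ge1$, set

$$w_{t+1}=\Pi_{\mathcal W}\left(w_t-\gamma_t\,\frac{\nabla f_{i_t}(w_t)}{k(i_t)}\right),\tag{1}$$

and, given the past, draw $i_{t+1}$ from $P(i_t,\cdot)$. Our $i_t$ is the node called $v_{t+1}$ in [1]. The output is

$$\bar w_t=\frac{\sum_{s=1}^t\gamma_sw_s}{\sum_{s=1}^t\gamma_s}.$$

**Algorithm 1 (uniform walk).** Take $k(i)=1$.

**Algorithm 2 (weighted walk).** Take $k(i)=L_i/\overline L$, where $\overline L=\frac1N\sum_iL_i$.

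**Remark 1.** The pseudocode of Algorithm 2 in [1] omits the divisor $k(i_t)$. The proof in [1] does use the losses $f_i/k(i)$, and the authors' extended version [13] includes the divisor in the algorithm. Thus (1) is the intended update. Section VI shows that the theorem is false without the divisor.

## IV. Convergence Analysis

The hypotheses are those of the rate theorems in [1].

**Assumption 1.** Each $f_i$ is convex on $\mathcal W$, and $\nabla f_i$ is $L_i$-Lipschitz there, with $L_i>0$.

**Condition 1.** The step size is $\gamma_t=t^{-q}$, with $1/2<q<1$.

**Assumption 2.** The transition matrix $P$ of the algorithm under consideration is irreducible and aperiodic.

Let $1=\lambda_1>\lambda_2\ge\dots\ge\lambda_N>-1$ be the eigenvalues of $P$, and define

$$\lambda=\max\{|\lambda_2|,|\lambda_N|\},\qquad \lambda^*=\frac{1+\lambda}2,\qquad \epsilon=\max_i\|\nabla f_i(w^*)\|^2.$$

In the statement for Algorithm 2 we write $P_k$ and $\lambda_k^*$ for $P$ and $\lambda^*$, to match [1]. The largest and smallest $L_i$ are denoted by $\sup L$ and $\inf L$.

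**Theorem 1** (Rate for the uniform walk)**.** *Under Assumptions 1 and 2 and Condition 1, Algorithm 1 satisfies, for every $t\ge1$,*

$$\mathbb E\big(f(\bar w_t)-f(w^*)\big)\le\frac1{t^{1-q}}\left(c+(\sup L)^2c'+\frac{c''}{\ln(1/\lambda^*)}\right).$$

*Here $c=\frac12R^2+2(1+R^2)\epsilon$ and $c'=2R^2(1+R^2)$, and $c''$ depends only on $P$ and $q$.*

**Theorem 2** (Rate for the weighted walk)**.** *Under Assumptions 1 and 2 and Condition 1, Algorithm 2 satisfies, for every $t\ge1$,*

$$\mathbb E\big(f(\bar w_t)-f(w^*)\big)\le\frac1{t^{1-q}}\left(d+\overline L^{\,2}d'+\frac{d''}{\ln(1/\lambda_k^*)}\right).$$

*Here $d=\frac12R^2+2(1+R^2)\frac{\overline L}{\inf L}\epsilon$ and $d'=2R^2(1+R^2)$, and $d''$ depends only on $P_k$ and $q$.*

**Remark 2.** Separating the losses from the graph in this way makes $c''$ and $d''$ large, and they depend on the spectral gap. The same proof gives the bound (8), which is linear in $1/\ln(1/\lambda^*)$ and has no other dependence on the gap.

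Convergence of the last iterate is a by-product. It is not used in proving the theorems.

**Lemma 3** (Last iterate)**.** *Under the same hypotheses, $\mathbb E f(w_t)\to f(w^*)$ for both algorithms.*

## V. Technical proofs

We treat both algorithms at once. Put

$$g_i(w)=\frac{f_i(w)-f_i(w^*)}{k(i)},\qquad D=\max_{i\in V,\,w\in\mathcal W}\|\nabla g_i(w)\|,\qquad e_t=\mathbb E\big(f(w_t)-f(w^*)\big).$$

Then $\sum_i\pi_ig_i=f-f(w^*)$, and each $g_i$ is convex and $D$-Lipschitz. Hence $0\le e_t\le DR$. We assume $D>0$, since otherwise $f$ is constant on $\mathcal W$. Projection is nonexpansive, so (1) gives

$$\|w_{t+1}-w_t\|\le D\gamma_t.\tag{2}$$

For $h\in\mathbb R^N$, let $\|h\|_\pi^2=\sum_i\pi_ih_i^2$, and call $h$ *centered* if $\sum_i\pi_ih_i=0$. Put $\kappa=(\min_i\pi_i)^{-1/2}\ge1$. By reversibility, $P$ is self-adjoint for the inner product of $\|\cdot\|_\pi$, and the centered vectors form the orthogonal complement of its constant eigenvector. So for centered $h$, the vector $Ph$ is centered and

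$$\|Ph\|_\pi\le\lambda\|h\|_\pi,\qquad \max_i|h_i|\le\kappa\|h\|_\pi.\tag{3}$$

Let $\mathcal H$ be the set of maps $H$ from $\mathcal W$ to the centered vectors such that $H(w^*)=0$ and $\|H(w)-H(w')\|_\pi\le\|w-w'\|$ for all $w,w'$. We write $H_i(w)$ for the coordinates of $H(w)$, and define

$$b_t=\sup_{H\in\mathcal H}\ \mathbb E\,H_{i_t}(w_t).$$

This number would be zero if $i_t$ had law $\pi$ and were independent of $w_t$. In general $0\le b_t\le\kappa R$, by (3) and because $0\in\mathcal H$.

**Lemma 4** (One-step contraction)**.** *For every $t\ge1$,*

$$b_{t+1}\le\lambda\,(b_t+\kappa D\gamma_t).\tag{4}$$

*Proof.* Let $H\in\mathcal H$. By (3), $PH=\lambda\widetilde H$ for some $\widetilde H\in\mathcal H$. Given $(w_t,i_t)$, the model $w_{t+1}$ is determined and $i_{t+1}$ has law $P(i_t,\cdot)$. Using this, and then (2) and (3), we get

$$\mathbb E\,H_{i_{t+1}}(w_{t+1})=\lambda\,\mathbb E\,\widetilde H_{i_t}(w_{t+1})\le\lambda\big(\mathbb E\,\widetilde H_{i_t}(w_t)+\kappa D\gamma_t\big)\le\lambda(b_t+\kappa D\gamma_t).\qquad\blacksquare$$

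We now add (4) to the textbook inequality for a projected gradient step.

**Corollary 1.** *Let $K=\kappa/(1-\lambda)$ and $S_m=\sum_{s\ge m}\gamma_s^2$. For all integers $t,m\ge1$,*

$$t^{1-q}\,\mathbb E\big(f(\bar w_t)-f(w^*)\big)\le\sum_{s\ge1}\gamma_se_s\le\frac{R^2}2+K\big(mDR+D^2S_m\big).\tag{5}$$

*Proof.* The first inequality follows from the convexity of $f$ and $\sum_{s\le t}\gamma_s\ge t\gamma_t=t^{1-q}$.

For the second, nonexpansiveness and the convexity of $g_{i_s}$, with $g_{i_s}(w^*)=0$, give

$$\begin{aligned}\|w_{s+1}-w^*\|^2&\le\|w_s-w^*-\gamma_s\nabla g_{i_s}(w_s)\|^2\\&\le\|w_s-w^*\|^2-2\gamma_sg_{i_s}(w_s)+D^2\gamma_s^2.\end{aligned}\tag{6}$$

The map $H_i=\big(\sum_j\pi_jg_j-g_i\big)/D$ belongs to $\mathcal H$, because each $g_i/D$ is $1$-Lipschitz and subtracting the mean does not increase $\|\cdot\|_\pi$. Therefore

$$e_s\le\mathbb E\,g_{i_s}(w_s)+Db_s.\tag{7}$$

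Consider the potential

$$\Phi_s=\frac12\,\mathbb E\|w_s-w^*\|^2+\frac{D\gamma_sb_s}{1-\lambda},\qquad 0\le\Phi_s\le\frac{R^2}2+KDR.$$

By (6), (4) and $\gamma_{s+1}\le\gamma_s$,

$$\begin{aligned}\Phi_{s+1}-\Phi_s&\le-\gamma_s\big(\mathbb E\,g_{i_s}(w_s)+Db_s\big)+\big(\tfrac12+\lambda K\big)D^2\gamma_s^2\\&\le-\gamma_se_s+KD^2\gamma_s^2.\end{aligned}$$

The last step uses (7) and $\frac12+\lambda K\le\kappa+\lambda K=K$. Summing over $s\ge m$ gives

$$\sum_{s\ge m}\gamma_se_s\le\frac{R^2}2+KDR+KD^2S_m.$$

Each of the $m-1$ earlier terms is at most $DR\le KDR$. This proves (5). $\blacksquare$

The choice $m=1$ already gives the rate. Indeed $S_1\le\frac{2q}{2q-1}$ and $\ln(1/\lambda^*)\le1/\lambda^*-1\le1-\lambda$, so

$$\mathbb E\big(f(\bar w_t)-f(w^*)\big)\le\frac1{t^{1-q}}\left(\frac{R^2}2+\frac{\kappa\big(DR+\frac{2q}{2q-1}D^2\big)}{\ln(1/\lambda^*)}\right).\tag{8}$$

A larger $m$ separates the constants.

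### Proof of Theorems 1 and 2

Put

$$M=\max_i\frac{L_i}{k(i)},\qquad \sigma^2=\sum_i\pi_i\|\nabla g_i(w^*)\|^2=\frac1N\sum_i\frac{\|\nabla f_i(w^*)\|^2}{k(i)},\qquad B=\sigma+MR.$$

Each $\nabla g_i$ is $M$-Lipschitz and has norm at most $\kappa\sigma$ at $w^*$. Hence $D\le\kappa B$.

Let $m$ be the least positive integer with $K\kappa^2S_m\le1$. It exists because $q>1/2$, and it depends only on $P$ and $q$. Then $KD^2S_m\le B^2$ and $KmDR\le(Km\kappa)BR\le B^2R^2+\frac14(Km\kappa)^2$. Since $B^2\le2\sigma^2+2M^2R^2$, the right side of (5) is at most

$$\left[\frac{R^2}2+2(1+R^2)\sigma^2\right]+M^2\cdot2R^2(1+R^2)+\frac{(Km\kappa)^2}4.$$

For Algorithm 1, $M=\sup L$ and $\sigma^2\le\epsilon$. For Algorithm 2, $M=\overline L$ and $\sigma^2\le(\overline L/\inf L)\,\epsilon$. Both theorems follow, with $c''$ and $d''$ equal to $\frac14(Km\kappa)^2\ln(1/\lambda^*)$ for the respective walk. $\blacksquare$

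### Proof of Lemma 3

This is a standard consequence of (5); compare [3, Lemma 2]. By (2), $|e_{t+1}-e_t|\le D^2\gamma_t$. Hence

$$|e_{t+1}^2-e_t^2|\le2D^2\gamma_te_t+D^4\gamma_t^2,$$

which is summable by (5). So $e_t$ converges. Its limit is zero because $\sum_t\gamma_te_t<\infty$ while $\sum_t\gamma_t=\infty$. $\blacksquare$

## VI. Examples

Two examples show that the conventions in our statement of Theorem 2 are needed.

**The gradients must be reweighted.** Take two adjacent nodes, $\mathcal W=[0,1]$, $f_1(w)=\frac12(w-1)^2$ and $f_2(w)=w^2$. Then $L_1=1$, $L_2=2$, and

$$\pi=\left(\tfrac13,\tfrac23\right),\qquad P_k=\begin{pmatrix}0&1\\ \frac12&\frac12\end{pmatrix},\qquad f(w)-f(w^*)=\tfrac34\left(w-\tfrac13\right)^2.$$

Both assumptions hold. Omitting the divisor in (1) amounts to running (1), with the same weights, on the losses $k(i)f_i$. Their average is $\frac13f_1+\frac23f_2$, which equals $\frac56(w-\frac15)^2$ plus a constant. Corollary 1 holds for arbitrary weights, so $\bar w_t\to\frac15$ in mean square. The expected error in the original objective therefore tends to $\frac34(\frac15-\frac13)^2=\frac1{75}>0$.

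**The dependence on $R$ cannot be confined to $d'$.** In [1] this further dependence enters through the term $\frac12\|w_0-w^*\|^2$ of its equation (9). To see that it is unavoidable, take a triangle, $\mathcal W=[0,R]$, $w_1=R$ and $f_i(w)=\frac L2w^2$ for every $i$. Then $w^*=0$ and $\epsilon=0$, and $P_k$ does not depend on $L$ or $R$.

Fix $t$, let $\Gamma_t=\sum_{s\le t}\gamma_s\le t^{1-q}/(1-q)$, and choose $L=1/(2\Gamma_t)$. Step $s$ moves the model by at most $\gamma_sLR$, so $\bar w_t\ge R/2$. Hence

$$t^{1-q}\big(f(\bar w_t)-f(w^*)\big)\ge\frac{t^{1-q}R^2}{16\,\Gamma_t}\ge\frac{(1-q)R^2}{16}.$$

As $t\to\infty$ we have $\overline L^{\,2}d'\to0$. In any bound of the form in Theorem 2, the other two terms must therefore sum to at least $(1-q)R^2/16$.
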